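\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\begin{center}
{\LARGE Mediation Analysis Synthetic Control\\[4pt] with Exponentially Small Bias}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\noindent\textbf{Abstract:} Mediation analysis synthetic control (MASC) splits the effect of an intervention on one unit into a direct and an indirect part. With $N$ donors, $T_0$ pre-intervention periods and $p$ moments, its known bias bound has order $N^{1/p}T_0^{-1/2}$ and requires a perfect fit. We replace perfect fit by a rank condition on a bounded design and allow negative weights. Given the mediators, a simple recursion then estimates the direct effect with bias at most $Ce^{-cNT_0}$. It needs only two moments, and its excess mean squared error is $O(1/N+1/T_0)$. No estimator improves on the order of the exponent. If instead the mediator may respond to past outcomes, the smallest worst-case bias has exact order $T_0^{-1/2}$, whatever the number of donors.}

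\section{Introduction}

The synthetic control method (SCM) of \citet{AG} and \citet{ADH} predicts the untreated outcome of a treated unit by a weighted average of control units, or donors. Its usual justification is a bound on the bias in a linear factor model, valid when the weights reproduce every pre-intervention outcome. \citet{FP} show that with an imperfect fit and a fixed donor pool the bias generally persists. \citet{Fer} gives conditions under which it vanishes as the pool grows. \citet{BFR}, \citet{SDID} and \citet{Hir} bound the error of augmented or regularized versions of SCM. \citet{BN} and \citet{BW} estimate the factor model directly and develop large-sample inference. \citet{Shi} and \citet{Fry} use some control units as instruments for the others, which removes the asymptotic bias even with a fixed pool. To our knowledge, the bias guarantees in this literature are either qualitative or polynomial in the number of donors $N$ and the number of pre-intervention periods $T_0$.

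\citet{MP} extend SCM to causal channels. Their mediation analysis synthetic control (MASC) also matches the post-intervention value of an intermediate outcome, the mediator. Their main result assumes that nonnegative weights exactly match the covariates, all pre-intervention outcomes and mediators, and the post-intervention mediator. If the shocks have $p$ moments, the bias of the estimated direct effect is then
\begin{equation}\label{old}
O\big(N^{1/p}\,T_0^{-1/2}\big).
\end{equation}
With continuously distributed shocks, however, an exact match has probability zero unless $N>T_0$. For $p=2$, the bound \eqref{old} does not tend to zero in that range.

We ask how small the bias can be in the same outcome model when nothing is assumed about the fit. Under a rank condition on a bounded design, the answer depends on whether past outcomes feed back into the mediator:
\begin{center}
\begin{tabular}{lll}\hline
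Mediator & Smallest worst-case bias & \\ \hline
No feedback & $\exp\{-\Theta(NT_0)\}$ & Theorems \ref{main} and \ref{lower}\\
Arbitrary feedback & $\Theta(T_0^{-1/2})$, uniformly in $N$ & Theorem \ref{feedback}\\ \hline
\end{tabular}
\end{center}
Both upper bounds need only two moments and are attained by explicit weights, which may be negative. Both lower bounds cover all estimators. The first exponent is the \emph{product} of the panel dimensions, so the bias decays geometrically when either dimension grows. That result includes the ordinary SCM model without a mediator, where it also appears to be new.

Our weights come from many small MASC problems, each with as many donors as matching constraints. Cramer's rule writes the solution of each problem as a ratio. The numerator and the denominator are unbiased for their noise-free values, so the bias comes entirely from the division. We replace the division by a recursion in which every small problem shrinks the bias by a constant factor on average. The panel contains of the order of $NT_0$ such problems that share no pre-intervention donor observation.

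Several ingredients are borrowed. Eliminating factors with a few other periods goes back to the quasi-differencing of \citet{HNR}, and our use of other units as instruments follows \citet{Shi} and \citet{Fry}. \citet{BTK} complete low-rank matrices from small minors. \citet{DM} use the unbiasedness of determinants and adjugates to correct inversion bias, and our estimator under feedback is a ratio of their type. Our recursion is a stochastic Neumann series, as in \citet{ABH}, averaged as in \citet{PJ}. The link between bias and polynomial approximation is classical \citep[see][]{Pan}; \citet{BDPW} use it to obtain rapidly decaying bias for average effects in nonlinear panels with a parametric likelihood. Our contribution is the construction that reaches the exponent $NT_0$ with unknown shock distributions and time-varying mediator coefficients, its optimality, and the exact cost of feedback.

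Section \ref{method} presents the method, Section \ref{limits} gives the lower bounds and treats feedback, Section \ref{example} works out the simplest case, and Section \ref{conc} concludes. Proofs are in the appendix.

\section{The Recursive MASC Method}\label{method}
\subsection{Notation and factor model}

Unit $1$ is treated, and $j$ indexes the $N$ donors. The data cover the pre-intervention periods $1,\dots,T_0$ and one post-intervention period $t'$. Following \citet{MP}, the outcome of unit $i$ without the intervention and with the mediator set to $m$ is
\begin{equation}\label{model}
Y_{it}(0,m)=\zeta_t+\eta_tX_i+\lambda_t\mu_i+\varphi_tm+\epsilon_{it}.
\end{equation}
The covariates $X_i\in\mathbb R^r$ and mediators $M_{it}\in\mathbb R^q$ are observed. The loadings $\mu_i\in\mathbb R^F$, with $F\ge1$, the scalars $\zeta_t$ and the row vectors $\eta_t,\lambda_t,\varphi_t$ are unknown. Only the mediators and the shocks $\epsilon_{it}$ are random. MASC has $q=1$, and ordinary SCM has $q=0$.

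We observe $Y_{it}=Y_{it}(0,M_{it})$, except for unit $1$ at $t'$. There we observe the mediator under treatment, $M_{1t'}=M_{1t'}(1)$, and the treated outcome $Y_{1t'}$, which we leave unrestricted. The direct effect and its estimate based on weights $w\in\mathbb R^N$ are
\[
\theta=Y_{1t'}-Y_{1t'}(0,M_{1t'}(1)),\qquad \hat\theta(w)=Y_{1t'}-\sum_jw_jY_{jt'} .
\]
Lists in parentheses denote stacked column vectors. Put $V_i=(1,X_i,M_{it'})$ and call $w$ \emph{balanced} if $\sum_jw_jV_j=V_1$. For balanced weights,
\begin{equation}\label{error}
\hat\theta(w)-\theta=-\lambda_{t'}\cR(w)+\epsilon_{1t'}-\sum_jw_j\epsilon_{jt'},
\qquad \cR(w)=\sum_jw_j\mu_j-\mu_1 .
\end{equation}

Let $d=1+r+q+(2q+1)F$, and suppose that $N\ge2d$ and $T_0\ge2F$. A \emph{block} $b=(S,S',I,I')$ consists of two ordered $F$-tuples $S,S'$ of pre-intervention periods and two ordered $d$-tuples $I,I'$ of donors, with no period or donor repeated. Its \emph{cells} are the $4dF$ pairs in $(I\cup I')\times(S\cup S')$. Given a block, set
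\[
O_i=\big(V_i,(M_{it})_{t\in S},(M_{it})_{t\in S'}\big),\qquad g_i=(O_i,\mu_i)\in\mathbb R^d .
\]
Let $G_I$ be the square matrix with columns $g_j$, $j\in I$, and $\lambda_S$ the square matrix with rows $\lambda_t$, $t\in S$. Writing $\avg_b$ for the average over all blocks, define
\[
\bar\Delta_b=\big(\det\lambda_S\,\det\lambda_{S'}\,\det G_I\,\det G_{I'}\big)^2,
\qquad \cK=\avg_b\bar\Delta_b .
\]
Fix $B\ge1$, $\sigma>0$ and $\kappa\in(0,1]$.

\begin{assumption}\label{bound}
All entries of $X_i$, $\mu_i$, $\lambda_t$ and $M_{it}$ lie in $[-B,B]$.
\end{assumption}
\begin{assumption}\label{rank}
$\cK\ge\kappa$.
\end{assumption}
\begin{assumption}[No feedback]\label{exo}
Given all the mediators, the shocks are mutually independent, with mean zero and variance at most $\sigma^2$.
\end{assumption}

The shocks may have a different law in every cell, and the mediators may depend on the loadings. Section \ref{assump} derives Assumption \ref{rank} from familiar eigenvalue conditions. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(r,q,F,B,\sigma,\kappa)$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

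\subsection{The weights and their bias}

Given a block, let $z_i^S=(O_i,(Y_{it})_{t\in S})\in\mathbb R^d$ and let $Z_I^S$ have columns $z_j^S$, $j\in I$. Define $Z_I^{S'}$, $Z_{I'}^S$ and $Z_{I'}^{S'}$ in the same way. The system $Z_I^Sw=z_1^S$ is a small MASC problem. We multiply the numerator and the denominator of its solution by a common instrument $H_b$:
\begin{equation}\label{block}
\begin{gathered}
H_b=\det Z_I^{S'}\,\det Z_{I'}^{S}\,\det Z_{I'}^{S'},\\
a_b=H_b\,\adj(Z_I^S)\,z_1^S,\qquad \Delta_b=H_b\det Z_I^S .
\end{gathered}
\end{equation}
Here $\adj$ is the adjugate, and $a_b$ is extended to $\mathbb R^N$ by zeros outside $I$. The instrument makes the mean of $\Delta_b$ equal to the nonnegative number $\bar\Delta_b$. Set
\[
\Gamma=(d!)^4(FB^2+\sigma)^{4d},\qquad \tau=\frac{\kappa}{2\Gamma^2},\qquad
K=\Big\lfloor\frac{\kappa NT_0}{64\,\Gamma d^2F^2}\Big\rfloor .
\]
The weights are computed in three steps.
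\begin{enumerate}
\item Draw blocks $b_1,\dots,b_{2K}$ uniformly, independently of each other and of the data. Call $b_k$ \emph{fresh} if it shares no cell with $b_1,\dots,b_{k-1}$. Put $(a_k,\Delta_k)=(a_{b_k},\Delta_{b_k})$ if $b_k$ is fresh, and $(a_k,\Delta_k)=(0,0)$ otherwise.
\item Start from the balanced vector $w^{(0)}$ of smallest Euclidean norm, and iterate
\begin{equation}\label{rec}
w^{(k)}=(1-\tau\Delta_k)\,w^{(k-1)}+\tau a_k .
\end{equation}
\item Return $\hat w=K^{-1}\sum_{k=K+1}^{2K}w^{(k)}$, or $\hat w=w^{(0)}$ if $K=0$.
\end{enumerate}

\begin{theorem}\label{main}
Let Assumption \ref{exo} hold, and condition on any value of the mediators for which Assumptions \ref{bound} and \ref{rank} hold. Then $\hat w$ is balanced, and $\hat\theta=\hat\theta(\hat w)$ satisfies
\begin{equation}\label{bias}
|E(\hat\theta-\theta)|\le FB^2\Big(1+\frac{\Gamma d}{\kappa}\Big)\Big(1-\frac{\kappa^2}{4\Gamma^2}\Big)^{K/2}\le Ce^{-cNT_0}.
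\end{equation}
Moreover,
\begin{equation}\label{mse}
E\|\cR(\hat w)\|^2\le\frac C{T_0},\qquad E\|\hat w\|^2\le\frac CN,\qquad
E(\hat\theta-\theta-\epsilon_{1t'})^2\le C\Big(\frac1N+\frac1{T_0}\Big).
\end{equation}
\end{theorem}

The first inequality in \eqref{mse} shows that even the realized mismatch in loadings is $O(T_0^{-1/2})$, without the factor $N^{1/p}$ of \eqref{old}. The last shows that the small bias does not come with a large variance. Apart from the treated unit's own shock, the error has the order familiar from principal components imputation \citep{BN}.

\subsection{Discussion of the assumptions}\label{assump}

Our assumptions and those behind \eqref{old} are not nested. We drop perfect fit and every convex hull condition, including overlap in the post-intervention mediator. We add bounds on the unit characteristics and a rank condition on the donors. Some such condition is unavoidable: if all donors have the same mediator at $t'$, they carry no information on $\varphi_{t'}$.

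\begin{proposition}\label{prim}
Let Assumption \ref{bound} hold and let $T_0^{-1}\sum_{t\le T_0}\lambda_t^\top\lambda_t\succeq\varsigma\,\Id$ for some $\varsigma>0$. There are positive $\kappa_0,n_0,c,C$, depending only on $(r,q,F,B,\varsigma)$, such that the following hold for $N,T_0\ge n_0$.
\begin{enumerate}
\item[(i)] If $N^{-1}\sum_jg_jg_j^\top\succeq\varsigma\,\Id$ for every $(S,S')$, then $\cK\ge\kappa_0$.
\item[(ii)] Let $x_j=(1,X_j,\mu_j)$. If $N^{-1}\sum_jx_jx_j^\top\succeq\varsigma\,\Id$, and the donors' mediators are independent over units and periods with covariance matrices $\succeq\varsigma\,\Id$, then $P(\cK<\kappa_0)\le Ce^{-cN}$.
\end{enumerate}
\end{proposition}

The condition on $\lambda_t$ is the one used to prove \eqref{old}. Part (ii) applies to the mediator model of \citet{MP} when its shocks are bounded and their variances are bounded away from zero.

The algorithm uses the bounds $B$, $\sigma$ and $\kappa$. It does not need the exact number of factors.

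\begin{proposition}\label{unknown}
In the setting of Theorem \ref{main}, suppose only that $1\le F\le\bar F$ for a known $\bar F$, and that the panel is large enough to contain a block for $\bar F$ factors. There are balanced weights, computed without knowing $F$, that have bias at most $Ce^{-cNT_0}$ and satisfy \eqref{mse}, with constants that depend on $\bar F$.
\end{proposition}

\subsection{Total and indirect effects}

The total effect is $\alpha=Y_{1t'}-Y_{1t'}(0,M_{1t'}(0))$ and the indirect effect is $\delta=\alpha-\theta$. \citet{MP} posit a linear factor model for $M_{it}(0)$. Substituting it into \eqref{model} gives a reduced form for $Y_{it}(0,M_{it}(0))$ that is again of type \eqref{model}, now with $q=0$. Let $\hat\alpha$ be our estimator applied to the reduced form, and let $\hat\delta=\hat\alpha-\hat\theta$.

Expectations now also average over the mediators, so Assumption \ref{rank} may fail with some probability $\pi$. To keep $\hat\theta$ defined, use equal weights whenever no balanced vector has norm at most $\Gamma d/(\kappa\sqrt N)$. This never happens when $\cK\ge\kappa$.

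\begin{corollary}\label{cor}
Let Assumptions \ref{bound} and \ref{exo} hold, and let the entries of $\eta_{t'}$ and $\varphi_{t'}$ lie in $[-B,B]$. Suppose that the reduced form satisfies Assumptions \ref{bound}--\ref{exo} with $q=0$. Then, with constants that also depend on those of the reduced form,
\[
|E(\hat\alpha-\alpha)|\le Ce^{-cNT_0},\qquad
|E(\hat\theta-\theta)|+|E(\hat\delta-\delta)|\le C(e^{-cNT_0}+\pi).
\]
\end{corollary}

Under Proposition \ref{prim}(ii) with $\kappa\le\kappa_0$, the last bound is $Ce^{-cN}$. This loss of $T_0$ from the exponent cannot be avoided in general. Appendix \ref{appLower} shows that with independent binary mediators every estimator of $\theta$ has worst-case unconditional bias at least $6^{-N}/2$.

\section{Limits to bias reduction}\label{limits}
\subsection{Lower bounds without feedback}

Let $\mathcal P$ be the set of models that satisfy Assumptions \ref{bound}--\ref{exo}, the first two almost surely. An \emph{estimator} is any function of the data and of independent random draws. Its bias counts as infinite if it is not integrable. The lower bounds assume
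\[
\kappa\le\kappa_*:=16^{-(d+F)}/(6d^2),
\]
which ensures that $\mathcal P$ is rich enough for every $N\ge2d$ and $T_0\ge2F$.

\begin{theorem}\label{lower}
Let $\kappa\le\kappa_*$. Every estimator $\tilde\theta$ satisfies
\[
\sup_{\mathcal P}|E(\tilde\theta-\theta)|\ge ce^{-CNT_0}.
\]
The same holds over the models in $\mathcal P$ with independent $\mathcal N(0,\sigma^2)$ shocks, for every estimator whose mean squared error over those models is at most $A$. In that case $c$ also depends on $A$.
\end{theorem}

The proof uses nonrandom mediators, so it also applies to the conditional bias in Theorem \ref{main}. A two-point argument explains why we allow negative weights.

\begin{proposition}\label{simplex}
Let $\kappa\le\kappa_*$ and $N\ge2d+2$. Let $w$ be nonnegative weights that sum to one and are computed from covariates, mediators, pre-intervention outcomes and independent draws. Then $\sup_{\mathcal P}|E(\hat\theta(w)-\theta)|\ge cT_0^{-1/2}$. This remains true if some donor is required to have the same covariates, mediators and loadings as the treated unit.
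\end{proposition}

\subsection{Feedback from past outcomes}

\citet{MP} allow the mediator to depend on earlier outcomes, as a price may depend on earlier sales. The following weakening of Assumption \ref{exo} permits this.

\begin{assumption}[Feedback]\label{seq}
There is a filtration $\cF_1\subseteq\dots\subseteq\cF_{T_0}\subseteq\cF_{t'}$ such that the mediators up to and including $t$ and the shocks before $t$ are $\cF_t$-measurable. Given $\cF_t$, the shocks at $t$ are independent across units, with mean zero and variance at most $\sigma^2$.
\end{assumption}

Let $\mathcal P_{\rm fb}$ be defined like $\mathcal P$, with Assumption \ref{seq} in place of Assumption \ref{exo}. Draw $NT_0$ independent uniform blocks, and let $\tilde a$ and $\tilde\Delta$ be the averages of $a_b$ and $\Delta_b$ over all the draws. Put $\tilde w=\tilde a/\tilde\Delta$ if $\tilde\Delta\ge\kappa/2$, and $\tilde w=w^{(0)}$ otherwise.

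\begin{theorem}\label{feedback}
(i) Uniformly over $\mathcal P_{\rm fb}$, the weights $\tilde w$ are balanced, the bounds \eqref{mse} hold for $\tilde w$ and $\hat\theta(\tilde w)$, and $|E(\hat\theta(\tilde w)-\theta)|\le CT_0^{-1/2}$.

(ii) If $q\ge1$ and $\kappa\le\kappa_*$, every estimator $\tilde\theta$ satisfies
\[
\sup_{\mathcal P_{\rm fb}}|E(\tilde\theta-\theta)|\ge cT_0^{-1/2}.
\]
This holds even with Gaussian shocks and feedback only into the mediators at $t'$.
\end{theorem}

The obstacle is a form of regression to the mean, related to that in \citet{Ash}. Each donor's loading is known only up to an error of order $T_0^{-1/2}$. A mediator that responds to past outcomes can be aligned with those errors, which then look like an effect of the mediator. Adding donors does not separate the two.

\section{A one-factor example}\label{example}

Take $F=1$ and $r=q=0$, so that $d=2$. A block has two periods $s,s'$ and two pairs of donors $(j,l)$ and $(j',l')$. Formula \eqref{block} becomes
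\begin{gather*}
H_b=(Y_{ls'}-Y_{js'})(Y_{l's}-Y_{j's})(Y_{l's'}-Y_{j's'}),\\
a_{bj}=H_b(Y_{ls}-Y_{1s}),\qquad a_{bl}=H_b(Y_{1s}-Y_{js}),\qquad \Delta_b=H_b(Y_{ls}-Y_{js}).
\end{gather*}
The ratio $a_b/\Delta_b$ is the combination of donors $j$ and $l$ that fits the treated unit in period $s$. With Gaussian shocks it does not have a mean. By contrast,
\[
E\Delta_b=\lambda_s^2\lambda_{s'}^2(\mu_l-\mu_j)^2(\mu_{l'}-\mu_{j'})^2,\qquad
E(a_{bj}\mu_j+a_{bl}\mu_l)=\mu_1E\Delta_b .
\]
One step of \eqref{rec} with a fresh block therefore multiplies the expected mismatch in loadings by $1-\tau E\Delta_b$. Under our assumptions, four donors are enough for the bias to decay geometrically in $T_0$, and two pre-intervention periods are enough for it to decay geometrically in $N$.

\section{Conclusions}\label{conc}

Under a rank condition and without any requirement on the fit, the minimax bias for the direct effect in the MASC model is $\exp\{-\Theta(NT_0)\}$ without feedback and $\Theta(T_0^{-1/2})$ with it. These are statements about orders. Our constants deteriorate quickly with $F$, and we claim no gain in panels as small as those of typical applications. The best constant in the exponent remains open. So do the cases of weak factors and serially dependent shocks, which some of the earlier results cited above allow.

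\section*{Appendix}
\appendix

\section{Properties of a single block}\label{appBlock}

Let $\boldsymbol\mu$ be the $F\times N$ matrix of donor loadings. Since $Z\adj(Z)=\det(Z)\,\Id$ and $V_i$ is part of $z_i^S$,
\begin{equation}\label{bal}
\sum_ja_{bj}V_j=\Delta_bV_1 .
\end{equation}
By Cramer's rule, the coordinate $j\in I$ of $\adj(Z_I^S)z_1^S$ is the determinant of $Z_I^S$ with column $j$ replaced by $z_1^S$. So $\Delta_b$ and each $a_{bj}$, $j\in I$, is a product of four determinants.

Put $U_{it}=\lambda_t\mu_i+\epsilon_{it}$. For $t\in S\cup S'$, the difference $Y_{it}-U_{it}$ is a linear function of $O_i$ that does not depend on $i$. By row operations, we may replace $Y_{it}$ by $U_{it}$ in all these determinants, and we do so from now on.

Expanding the four determinants gives $(d!)^4$ terms. Each is a product of $4d$ entries in which \emph{no shock occurs twice}. Bound the entries of $O_i$ by $B$, and take conditional expectations of the squares of the other entries, latest period first. Under Assumption \ref{bound} and either Assumption \ref{exo} or Assumption \ref{seq}, this gives
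\begin{equation}\label{second}
E\Delta_b^2\le\Gamma^2,\qquad Ea_{bj}^2\le\Gamma^2 .
\end{equation}

Now set all shocks to zero. Then $z_i^S$ becomes $L_Sg_i$, where $L_S=\mathrm{diag}(\Id,\lambda_S)$, so $\Delta_b$ becomes $\bar\Delta_b$. Write $\bar H_b$ and $\bar a_b$ for the resulting values of $H_b$ and $a_b$. From $\adj(L_SG_I)=\adj(G_I)\adj(L_S)$ we get $\bar a_b=\bar H_b\det(\lambda_S)\adj(G_I)g_1$, and hence $\sum_j\bar a_{bj}g_j=\bar\Delta_bg_1$. Together with the expansion above, this yields
\begin{equation}\label{key}
\boldsymbol\mu\bar a_b=\bar\Delta_b\mu_1,\qquad \sum_j\bar a_{bj}V_j=\bar\Delta_bV_1,\qquad
0\le\bar\Delta_b\le\Gamma,\qquad|\bar a_{bj}|\le\Gamma .
\end{equation}

Under Assumption \ref{rank}, define $w^\circ=\cK^{-1}\avg_b\bar a_b$. By \eqref{key} it is balanced and $\cR(w^\circ)=0$. A given donor lies in $I$ for a fraction $d/N$ of the blocks, so $|w_j^\circ|\le\Gamma d/(\kappa N)$. Thus $w^{(0)}$ exists, and
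\begin{equation}\label{start}
\|w^{(0)}\|\le\|w^\circ\|\le\frac{\Gamma d}{\kappa\sqrt N},\qquad |w^{(0)}|_1\le\frac{\Gamma d}\kappa .
\end{equation}

Finally, let $w$ be balanced, square integrable, and computed from covariates, mediators, pre-intervention outcomes and independent draws. Under either Assumption \ref{exo} or Assumption \ref{seq}, \eqref{error} gives
\begin{equation}\label{reduce}
\begin{gathered}
E(\hat\theta(w)-\theta)=-\lambda_{t'}E\cR(w),\\
E(\hat\theta(w)-\theta-\epsilon_{1t'})^2\le FB^2E\|\cR(w)\|^2+\sigma^2E\|w\|^2 .
\end{gathered}
\end{equation}

\section{Derivation of the exponential bound}\label{appMain}

\begin{proof}[Proof of Theorem \ref{main}]
The mediators are held fixed. By \eqref{bal} and induction, every $w^{(k)}$ is balanced. If $K=0$, then $NT_0\le C$ and the claims follow from \eqref{start} and \eqref{reduce}. Assume $K\ge1$, so that $K\ge cNT_0$.

Write $\mathbf b=(b_1,\dots,b_{2K})$, with $b_k=(S_k,S_k',I_k,I_k')$. Let $\cG_k$ be generated by the treated unit's pre-intervention shocks, the blocks $b_1,\dots,b_k$, and the shocks in their cells. Then $w^{(k)}$ is $\cG_k$-measurable. Let $(\bar a_k,\bar\Delta_k)$ equal $(\bar a_{b_k},\bar\Delta_{b_k})$ if $b_k$ is fresh, and zero otherwise.

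Given $\cG_{k-1}$ and $\mathbf b$, the shocks in a fresh block $b_k$ keep their original law. No shock occurs twice in a term of the expansion, and $a_b$ is linear in $z_1^S$. Therefore
\begin{equation}\label{means}
\begin{gathered}
E(\Delta_k\mid\cG_{k-1},\mathbf b)=\bar\Delta_k,\qquad E(\Delta_k^2\mid\cG_{k-1},\mathbf b)\le\Gamma^2,\\
E(a_k\mid\cG_{k-1},\mathbf b)=\bar a_k+u_k,\qquad u_k=\sum_{t\in S_k}v_{kt}\,\epsilon_{1t}.
\end{gathered}
\end{equation}
The vectors $v_{kt}$ depend only on $b_1,\dots,b_k$, vanish outside $I_k$, and have entries bounded by $\Gamma$.

\medskip\noindent\emph{Step 1: contraction.}
Each of the $4dF$ cells of $b_k$ is uniform among the $NT_0$ pre-intervention donor cells. Whatever the earlier blocks are, $b_k$ fails to be fresh with probability at most $2K(4dF)^2/(NT_0)\le\kappa/(2\Gamma)$. Hence $E(\bar\Delta_k\mid\cG_{k-1})\ge\cK-\kappa/2\ge\kappa/2$, and
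\begin{equation}\label{contract}
E\big[(1-\tau\Delta_k)^2\mid\cG_{k-1}\big]\le1-\tau\kappa+\tau^2\Gamma^2=1-\frac{\kappa^2}{4\Gamma^2}=:\rho^2 .
\end{equation}
The same bound holds with $\bar\Delta_k$ in place of $\Delta_k$. By \eqref{rec}, \eqref{second} and Minkowski's inequality,
\[
(E|w^{(k)}|_1^2)^{1/2}\le\rho\,(E|w^{(k-1)}|_1^2)^{1/2}+\tau d\,\Gamma .
\]
With \eqref{start}, this shows that $E|w^{(k)}|_1^2\le C$ for all $k$.

\medskip\noindent\emph{Step 2: the bias.}
Define
\[
\xi_k=a_k-\bar a_k-u_k-(\Delta_k-\bar\Delta_k)w^{(k-1)}.
\]
By \eqref{means} and Step 1, $E(\xi_k\mid\cG_{k-1},\mathbf b)=0$ and $E|\xi_k|_1^2\le C$. The recursion reads
\[
w^{(k)}=(1-\tau\bar\Delta_k)w^{(k-1)}+\tau(\bar a_k+u_k+\xi_k).
\]
For $0\le k\le l\le2K$, put
\[
\Pi_{k,l}=\prod_{i=k+1}^l(1-\tau\bar\Delta_i),\qquad
p_k=\frac1K\sum_{l=\max(k,K+1)}^{2K}\Pi_{k,l}.
\]
These numbers lie in $[0,1]$ and depend only on $\mathbf b$. Solving the recursion and averaging gives
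\begin{equation}\label{solve}
\hat w=p_0w^{(0)}+\tau\sum_{k=1}^{2K}p_k(\bar a_k+u_k+\xi_k).
\end{equation}
The same computation applied to $1=(1-\tau\bar\Delta_k)\cdot1+\tau\bar\Delta_k$ gives $1=p_0+\tau\sum_{k\ge1}p_k\bar\Delta_k$. Since $\boldsymbol\mu\bar a_k=\bar\Delta_k\mu_1$, it follows that
\begin{equation}\label{imb}
\cR(\hat w)=p_0\cR(w^{(0)})+\tau\sum_{k=1}^{2K}p_k\,\boldsymbol\mu(u_k+\xi_k).
\end{equation}
The sum has mean zero given $\mathbf b$. Hence
\begin{equation}\label{exact}
E\cR(\hat w)=E(p_0)\,\cR(w^{(0)}).
\end{equation}
By \eqref{contract}, $E\Pi_{0,l}\le\rho^l$, so $Ep_0\le\rho^K$. Also $|\lambda_{t'}\cR(w^{(0)})|\le FB^2(1+|w^{(0)}|_1)$. Now \eqref{start} and \eqref{reduce} give \eqref{bias}.

\medskip\noindent\emph{Step 3: the coefficients $p_k$.}
Fix $1\le k<k'\le 2K$. Deleting the factor with index $k'$, if present, can only increase $\Pi_{k,l}$. For each remaining index $i$, the bound \eqref{contract} for $\bar\Delta_i$ holds given $b_1,\dots,b_{i-1}$ and $b_{k'}$, because $b_i$ is independent of these blocks. Thus $E(\Pi_{k,l}^2\mid b_1,\dots,b_k,b_{k'})\le\rho^{2(l-k-1)}$. Minkowski's inequality gives
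\begin{equation}\label{pk}
E(p_k^2\mid b_1,\dots,b_k,b_{k'})\le C/K^2 .
\end{equation}
The same argument without $b_{k'}$ gives $E(p_k^2\mid\cG_k)=E(p_k^2\mid b_1,\dots,b_k)\le C/K^2$ for every $k$.

Let $\mathcal B$ be a set containing a fraction $x$ of all blocks. Expand the square below and use $2p_kp_{k'}\le p_k^2+p_{k'}^2$ and the two bounds just proved:
\begin{equation}\label{count}
E\Big(\sum_{k=1}^{2K}p_k\mathbf 1\{b_k\in\mathcal B\}\Big)^2\le C\Big(x^2+\frac xK\Big).
\end{equation}

\medskip\noindent\emph{Step 4: second moments.}
The vectors $p_k\xi_k$ are martingale differences for the filtration generated by $\cG_k$ and $\mathbf b$. Since $\xi_k$ is $\cG_k$-measurable,
\[
E\Big\|\sum_kp_k\xi_k\Big\|^2+E\Big\|\sum_kp_k\boldsymbol\mu\xi_k\Big\|^2
\le C\sum_kE\big[|\xi_k|_1^2\,E(p_k^2\mid\cG_k)\big]\le\frac CK .
\]
The treated unit's shocks are independent of each other and of $\mathbf b$. By \eqref{count} with $x=F/T_0$,
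\[
E\Big\|\sum_kp_k\boldsymbol\mu u_k\Big\|^2
\le C\sum_{t\le T_0}E\Big(\sum_kp_k\mathbf 1\{t\in S_k\}\Big)^2\le C\Big(\frac1{T_0}+\frac1K\Big).
\]
As $Ep_0^2\le\rho^{2K}$, \eqref{imb} gives $E\|\cR(\hat w)\|^2\le C/T_0$.

Given $\mathbf b$, coordinate $j$ of $\sum_kp_k(\bar a_k+u_k)$ has $L^2$ norm at most $C\sum_kp_k\mathbf 1\{j\in I_k\}$. By \eqref{count} with $x=d/N$, the expected squared norm of this vector is at most $C(1/N+1/K)$. So \eqref{start} and \eqref{solve} give $E\|\hat w\|^2\le C/N$. The last claim follows from \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The bound for $\hat\alpha$ is Theorem \ref{main}. For $\hat\theta$, condition on the mediators. If $\cK\ge\kappa$, Theorem \ref{main} applies. Otherwise the conditional bias is at most $C$. For equal weights this follows from the bounds on the model. For the recursive weights it follows from \eqref{exact}, which does not use Assumption \ref{rank}, and from $0\le p_0\le1$. All expectations exist, because the moment recursion of Step 1 always holds with $1+\tau\Gamma$ in place of $\rho$. Average over the mediators and use $\hat\delta-\delta=(\hat\alpha-\alpha)-(\hat\theta-\theta)$.
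\end{proof}

\section{The rank condition and the number of factors}

\begin{proof}[Proof of Proposition \ref{prim}]
Let $y_1,\dots,y_n\in\mathbb R^k$ have entries in $[-B,B]$, with $\Sigma=n^{-1}\sum_iy_iy_i^\top\succeq\varsigma\,\Id$. Draw $2k$ of them with replacement and form two $k\times k$ determinants. By the Cauchy--Binet formula, the product of their squares has mean $(k!\det\Sigma)^2\ge\varsigma^{2k}$. This product is bounded, and an index is repeated with probability at most $2k^2/n$. So for large $n$ its mean over distinct indices is at least $\varsigma^{2k}/2$. Applying this to the $g_j$ and then to the $\lambda_t^\top$ proves (i).

For (ii), fix $(S,S')$. Split a unit vector $v\in\mathbb R^d$ into the part $v_1$ that multiplies $x_j$ and the part $v_2$ that multiplies the mediators. The variance condition and the triangle inequality give
\[
\frac1N\sum_jE(v^\top g_j)^2\ge\max\big\{\varsigma\|v_2\|^2,\ (\sqrt\varsigma\|v_1\|-C\|v_2\|)_+^2\big\}\ge2c_0
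\]
for a constant $c_0>0$. By Hoeffding's inequality for each entry, $N^{-1}\sum_jg_jg_j^\top\succeq c_0\,\Id$ fails with probability at most $Ce^{-cN}$. Give the pair $(S,S')$ the weight $(\det\lambda_S\det\lambda_{S'})^2$. By Markov's inequality, the failing pairs carry more than half of the total weight with probability at most $2Ce^{-cN}$. Outside this event, apply the argument for (i) to the other pairs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unknown}]
Compute $\Gamma,\tau,K$ with $\bar F$ in place of $F$. For each $f\le\bar F$, run the algorithm with blocks built for $f$ factors, and call the output $\hat w^f$. All outputs are balanced. The proof of Theorem \ref{main} applies to $\hat w^F$, since \eqref{second}, \eqref{key} and the bound on the probability of not being fresh remain valid. In every run, $E(\Delta_k^2\mid\cG_{k-1})\le\Gamma^2$. The conditional mean of $\Delta_k$ is at least $\kappa/2$ if $f=F$. It is zero if $f>F$, because the $f$ noise-free outcome rows then have rank at most $F$.

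Cut each run into $n=\lfloor2K/\ell\rfloor$ consecutive batches of length $\ell=\lceil64\Gamma^2/\kappa^2\rceil$. A batch votes yes if its average of $\Delta_k$ exceeds $\kappa/4$. By Chebyshev's inequality, given the past, it does so with probability at least $3/4$ if $f=F$ and at most $1/4$ if $f>F$. Let $\hat F$ be the largest $f$ with a strict majority of yes votes, or $1$ if there is none. The Azuma--Hoeffding inequality gives
\[
P(\hat F\ne F)\le\bar Fe^{-n/8}=\bar FL^{-4},\qquad L:=e^{n/32}.
\]
Return $\check w=\hat w^{\hat F}$ if $|\hat w^{\hat F}|_1\le L$, and $\check w=w^{(0)}$ otherwise. Then $\check w=\hat w^F$ outside the event $\mathcal E=\{\hat F\ne F\}\cup\{|\hat w^F|_1>L\}$. Since $E|\hat w^F|_1^2\le C$, we have $P(\mathcal E)\le CL^{-2}$ and
\[
E\big(|\check w|_1^2\mathbf 1_{\mathcal E}\big)\le L^2P(\hat F\ne F)+CP(\mathcal E)\le CL^{-2}.
\]
The Cauchy--Schwarz inequality then gives $E|\check w-\hat w^F|_1\le C/L$. As $1/L\le Ce^{-cNT_0}$, these bounds and \eqref{reduce} transfer the claims from $\hat w^F$ to $\check w$.
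\end{proof}

\section{Derivation of the lower bounds without feedback}\label{appLower}

We use two standard facts. The first is Chebyshev's extremal inequality \citep{Riv}. If $Q$ is a real polynomial of degree at most $n$ and $0<x<y$, then $|Q(0)|\le\mathsf T_n(\frac{y+x}{y-x})\max_{[x,y]}|Q|$, where $\mathsf T_n$ is the Chebyshev polynomial. In particular,
\begin{equation}\label{cheb}
|Q(0)|\le\Big(2\,\frac{y+x}{y-x}\Big)^n\max_{[x,y]}|Q| .
\end{equation}
The second follows from Pinsker's inequality. Two normal laws with covariance $\sigma^2\Id$ and means at distance at most $\sigma$ are at total variation distance at most $1/2$.

We also need a \emph{reference design}. Draw all entries of $X_i,\mu_i,\lambda_t,M_{it}$ independently and uniformly from $\{-1/2,1/2\}$. The four determinants in $\bar\Delta_b$ are then independent, and the terms in the expansion of each are orthogonal. So $E\cK\ge16^{-(d+F)}$. Fix a realization with
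\[
\cK\ge16^{-(d+F)}\ge6d^2\kappa,
\]
and denote its donor loadings by $\mu_j^0$. Note that $\cK$ involves neither unit $1$ nor $\lambda_{t'}$. Below, $\zeta_t,\eta_t,\varphi_t$ are zero and the shocks are independent $\mathcal N(0,\sigma^2)$ unless stated otherwise. We write $\iota$ for the first coordinate vector of $\mathbb R^F$, and $\beta$ for the worst-case absolute bias, which we may assume finite.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $h=\min(1,\sigma/F)$ and $\Lambda=2+4/h$. For $s\in[1,1+h]$, change the reference design by setting
\[
\mu_j=s\mu_j^0,\qquad\mu_1=\iota,\qquad\lambda_{t'}=\iota^\top/s,\qquad Y_{1t'}=\epsilon_{1t'} .
\]
This multiplies $\cK$ by $s^{4F}\ge1$, so Assumptions \ref{bound} and \ref{rank} hold. The direct effect is $\theta=-1/s$. The only observations whose law depends on $s$ are the donors' pre-intervention outcomes, which have means $s\lambda_t\mu_j^0$. Note that $|(s-1)\lambda_t\mu_j^0|\le\sigma/4$. For any polynomial $Q$ of degree at most $n$, applying \eqref{cheb} to $1+sQ(s)$ gives
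\begin{equation}\label{approx}
\max_{s\in[1,1+h]}|Q(s)+1/s|\ge\tfrac12\Lambda^{-n-1}.
\end{equation}

For the first claim, let those $NT_0$ outcomes be independent and equal to $\lambda_t\mu_j^0\pm\sigma$ with probabilities $\frac12\pm(s-1)\lambda_t\mu_j^0/(2\sigma)$. They have the required means and variance at most $\sigma^2$. Their support does not depend on $s$, and the probability of each configuration is a polynomial in $s$ of degree at most $NT_0$. Hence so is $E_s\tilde\theta$, and \eqref{approx} gives $\beta\ge\Lambda^{-NT_0-1}/2$.

For the second claim, keep the Gaussian shocks. The likelihood ratio of $s$ to $1$ is $\exp(vW-v^2/2)$. Here $W$ is a fixed statistic that is standard normal when $s=1$, and
\[
v=\frac{s-1}\sigma\Big(\sum_j\sum_{t\le T_0}(\lambda_t\mu_j^0)^2\Big)^{1/2},\qquad v^2\le NT_0/16 .
\]
Expanding the likelihood ratio in orthonormal Hermite polynomials gives
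\[
E_s\tilde\theta=\sum_{k\ge0}c_k\frac{v^k}{\sqrt{k!}},\qquad |c_k|\le(E_1\tilde\theta^2)^{1/2}\le A_1:=1+\sqrt A .
\]
Let $n=\lceil\Lambda^2NT_0+\log_2(4\Lambda A_1)\rceil$. For $k>n$, the inequality $k!\ge(k/e)^k$ gives $|v|^k/\sqrt{k!}\le(2\Lambda)^{-k}$. So $E_s\tilde\theta$ is within $A_1(2\Lambda)^{-n}\le\Lambda^{-n-1}/4$ of a polynomial in $s$ of degree at most $n$. By \eqref{approx}, $\beta\ge\Lambda^{-n-1}/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{simplex}]
A random pair of donors avoids a given block with probability $\binom{N-2d}2/\binom N2\ge1/(6d^2)$. So there is a pair $j,l$ such that the blocks avoiding it contribute at least $\kappa$ to $\cK$ in the reference design. Give $j$ and $l$ the covariates and mediators of unit $1$. Put $\mu_1=\iota$, $\lambda_{t'}=\iota^\top$ and $h=\min(1/2,\sigma/\sqrt{T_0})$.

In the first model let $(\mu_j,\mu_l)=(\iota,(1-h)\iota)$, and in the second exchange the two. Every donor except the one with loading $\iota$ has first loading at most $1-h$. The two biases are therefore at least $hE_1(1-w_j)$ and $hE_2(1-w_l)$. The laws of the pre-intervention data are at total variation distance at most $1/2$, so $E_1w_j+E_2w_l\le3/2$. Hence $\beta\ge h/4$.
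\end{proof}

\begin{proof}[Proof of the claim after Corollary \ref{cor}]
Let $q=1$ and $M_{1t'}=1$. Let the $M_{jt'}$ be Bernoulli with mean $s\in[1/3,2/3]$, independent of each other and of everything else. Consider $\varphi_{t'}\in\{0,1\}$, keeping all other parameters and the observed $Y_{1t'}$ fixed. The direct effect is smaller by one when $\varphi_{t'}=1$. The two expectations of an estimator are polynomials $Q_0,Q_1$ in $s$ of degree at most $N$. They agree at $s=0$, because the data coincide when all $M_{jt'}$ are zero. So $1+Q_1-Q_0$ equals $1$ at zero and is at most $2\beta$ in absolute value on $[1/3,2/3]$. By \eqref{cheb}, $\beta\ge6^{-N}/2$.
\end{proof}

\section{Derivation of the bounds under feedback}

In the next lemma, $\cF_{T_0+1}$ stands for $\cF_{t'}$.

\begin{lemma}\label{ustat}
For $\ell\le k$ and $t\le T_0$, let $f_\ell(t)$ be $\cF_{t+1}$-measurable with $E(f_\ell(t)^2\mid\cF_t)\le C_0$. Put $\bar f_\ell(t)=E(f_\ell(t)\mid\cF_t)$. Then
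\[
\Big\|\sum_{t_1,\dots,t_k\ \mathrm{distinct}}\Big(\prod_\ell f_\ell(t_\ell)-\prod_\ell\bar f_\ell(t_\ell)\Big)\Big\|_{L^2}\le CT_0^{k-1/2},
\]
where $C$ depends only on $k$ and $C_0$.
\end{lemma}

\begin{proof}
For $D\subseteq\{1,\dots,k\}$, let $Q_D(t)$ be the sum of $\prod_{\ell\in D}f_\ell(t_\ell)$ over distinct times $t_\ell\le t$, with $Q_\emptyset=1$. Define $\bar Q_D$ in the same way from the $\bar f_\ell$. For nonempty $D$, sorting the terms by their latest time gives
\[
Q_D(t)=\sum_{\ell\in D}\sum_{s\le t}f_\ell(s)\,Q_{D\setminus\ell}(s-1).
\]
By induction on $|D|$, $\|Q_D(t)\|_{L^2}\le CT_0^{|D|}$. Subtracting the same identity for $\bar Q_D$,
\begin{align*}
Q_D(t)-\bar Q_D(t)={}&\sum_{\ell\in D}\sum_{s\le t}\big(f_\ell(s)-\bar f_\ell(s)\big)Q_{D\setminus\ell}(s-1)\\
&+\sum_{\ell\in D}\sum_{s\le t}\bar f_\ell(s)\big(Q_{D\setminus\ell}-\bar Q_{D\setminus\ell}\big)(s-1).
\end{align*}
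The first line is a martingale, so its $L^2$ norm is at most $CT_0^{1/2}T_0^{|D|-1}$. Since $|\bar f_\ell|\le\sqrt{C_0}$, induction bounds the norm of the second line by $CT_0\cdot T_0^{|D|-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{feedback}(i)]
Balance follows from \eqref{bal}. Fix $(I,I')$ and write $(S,S')=(t_1,\dots,t_{2F})$. Each term in the expansion of $\Delta_b$ or of $a_{bj}$ in Appendix \ref{appBlock} has the form
\[
\Psi\prod_{\ell=1}^{2F}f_\ell(t_\ell),\qquad f_\ell(t)=\phi_\ell(t)\,U_{i_\ell t}\,U_{i'_\ell t}.
\]
Here $\Psi$ is a signed product of entries of the $V_i$, so it is bounded and does not depend on $(S,S')$. The factor $\phi_\ell(t)$ is a product of entries of period-$t$ mediators. The units $i_\ell\in I\cup\{1\}$ and $i'_\ell\in I'$ are distinct. Which units and coordinates appear does not depend on $(S,S')$.

By Assumption \ref{seq}, $E(f_\ell(t)^2\mid\cF_t)\le C$, and $\bar f_\ell(t)$ is $f_\ell(t)$ with its two shocks set to zero. There are at least $(T_0/(2F))^{2F}$ choices of $(S,S')$. So Lemma \ref{ustat} shows that the averages over $(S,S')$ of $\Delta_b-\bar\Delta_b$ and of $a_{bj}-\bar a_{bj}$ have $L^2$ norm at most $CT_0^{-1/2}$.

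Now average over $(I,I')$, noting that $j\in I$ for a fraction $d/N$ of the choices. We obtain
\[
\|\avg_b\Delta_b-\cK\|_{L^2}\le\frac C{\sqrt{T_0}},\qquad
\|\avg_ba_{bj}-\cK w_j^\circ\|_{L^2}\le\frac C{N\sqrt{T_0}} .
\]
By \eqref{second}, $\tilde\Delta$ and $\tilde a$ differ from the averages over all blocks by at most $d\,\Gamma^2/(NT_0)$ in mean square. Therefore
\[
E(\tilde\Delta-\cK)^2\le\frac C{T_0},\qquad E\|\tilde a-\cK w^\circ\|^2\le\frac C{NT_0}.
\]
When $\tilde\Delta\ge\kappa/2$,
\[
\tilde w-w^\circ=\tilde\Delta^{-1}\big[(\tilde a-\cK w^\circ)-(\tilde\Delta-\cK)w^\circ\big].
\]
The other case has probability at most $C/T_0$, and in it $\|\tilde w-w^\circ\|^2\le C/N$ by \eqref{start}. Hence $E\|\tilde w-w^\circ\|^2\le C/(NT_0)$. Since $\|\cR(\tilde w)\|=\|\boldsymbol\mu(\tilde w-w^\circ)\|\le C\sqrt N\|\tilde w-w^\circ\|$, all claims follow from \eqref{start} and \eqref{reduce}.
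\end{proof}

\begin{proof}[Proof of Theorem \ref{feedback}(ii)]
Start from the reference design of Appendix \ref{appLower}, with $\mu_1=0$ and $\lambda_{t'}=\iota^\top$. Let $h=h_0/\sqrt{T_0}$, where the constant $h_0\le\min(1/2,\sigma)$ is chosen below.

\medskip\noindent\emph{Step 1: two sets of loadings for the same data.}
Independently for each donor, draw a fair sign $\omega_j$ and generate its pre-intervention outcomes from the loading $\mu_j^0+h\omega_j\iota$. Then draw $\omega_j'$ from the posterior law of $\omega_j$ given those outcomes, conditionally independently of $\omega_j$. The joint law is unchanged when $\omega$ and $\omega'$ are exchanged. In particular, the outcomes also follow the Gaussian model with loadings $\mu_j^0+h\omega_j'\iota$, given $\omega'$.

The variables $m_j=(\omega_j'-\omega_j)/2$ are independent and have mean zero. Let $f_+$ and $f_-$ be the two possible densities of donor $j$'s outcomes. Their means are at distance $h_0\le\sigma$, so
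\[
Em_j^2=P(\omega_j\ne\omega_j')=\int\frac{f_+f_-}{f_++f_-}\ge\frac12\int\min(f_+,f_-)\ge\frac14 .
\]

\medskip\noindent\emph{Step 2: the donors' mediators.}
Let $\cK(m)$ be the value of $\cK$ in the reference design when the first coordinate of each $M_{jt'}$ is replaced by $m_j$. For a given block, expansion along that row gives $\det G_I=\sum_{j\in I}m_jc_j$, with nonrandom cofactors $c_j$. Its mean square is at least $\frac14\sum c_j^2$, while its square in the reference design is at most $\frac d4\sum c_j^2$. Since $I$ and $I'$ are disjoint, $E\cK(m)\ge6d^2\kappa/d^2=6\kappa$. As $\cK(m)\le\Gamma$, the event $\mathcal A=\{\cK(m)\ge2\kappa\}$ has probability at least $4\kappa/\Gamma$.

Give the donors these modified mediators on $\mathcal A$, and the reference mediators otherwise. Moving the entries of the loadings by at most $h$ changes every $\bar\Delta_b$ by at most $Ch$. Choose $h_0$ so that $Ch_0\le\kappa$. Then Assumptions \ref{bound} and \ref{rank} always hold, for both sets of loadings.

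\medskip\noindent\emph{Step 3: four models.}
For $x\in\{0,1\}$, let the first coordinate of $M_{1t'}$ be $x\mathbf 1_{\mathcal A}$, and consider
\begin{align*}
\text{model }(0,x):&\quad \mu_j=\mu_j^0+h\omega_j'\iota,\quad \varphi_{t'}=0,\\
\text{model }(1,x):&\quad \mu_j=\mu_j^0+h\omega_j\iota,\quad \varphi_{t'}=(2h,0,\dots,0).
\end{align*}
All four use the same pre-intervention outcomes, the same new Gaussian shocks at $t'$, the same random draws in the estimator, and $Y_{1t'}=\epsilon_{1t'}$. Given its loadings, each model belongs to $\mathcal P_{\rm fb}$, because its mediators at $t'$ depend only on earlier outcomes and independent draws. Each is thus a finite mixture of members of $\mathcal P_{\rm fb}$, and its absolute bias is at most the worst-case value $\beta$. The direct effect is $-2h\mathbf 1_{\mathcal A}$ in model $(1,1)$ and zero in the other three.

On $\mathcal A$, the identity $h\omega_j'=h\omega_j+2hm_j$ shows that models $(0,x)$ and $(1,x)$ produce the same data. Off $\mathcal A$, the data do not depend on $x$. In both cases the four values of the estimator satisfy
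\[
\tilde\theta_{(1,1)}-\tilde\theta_{(1,0)}-\tilde\theta_{(0,1)}+\tilde\theta_{(0,0)}=0 .
\]
Taking expectations gives $4\beta\ge2hP(\mathcal A)$, so $\beta\ge2\kappa h_0/(\Gamma\sqrt{T_0})$.
\end{proof}

\end{document}
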